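# A SHORT PROOF OF THE EQUIVALENCE OF NORMS IN REGRESSION WITH COMMON NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y_i=b(X_i)+\sqrt\rho\,\varepsilon_0+\sqrt{1-\rho}\,\varepsilon_i$, $i=1,\dots,n$, be a regression model in which all observations share the noise $\varepsilon_0$. Comte and Genon-Catalot estimate $b$ by generalized least squares on a finite-dimensional space $S_m$. Their main theorem states that, under a stability condition, the empirical and theoretical norms of the contrast are equivalent on $S_m$ with probability $1-O(n^{-p})$. Earlier proofs split the empirical norm into four terms, and need both a matrix Chernoff inequality and a deviation inequality for degenerate U-statistics. We show that no splitting is necessary. The squared norm is an average of nonnegative quadratic forms over pairs of design points, and one elementary Laplace transform bound gives the theorem. The argument is self-contained and holds for every $n\ge2$. The risk bound for the trimmed estimator follows with smaller constants. We also correct two points in the original statements.

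*MSC2020 subject classifications.* 62G08, 60B20.
*Key words and phrases.* Common noise, Empirical norm, Projection estimators, Random matrices, Stability condition.

## 1. Introduction

Suppose that we observe $(X_i,Y_i)$, $i=1,\dots,n$, with $n\geq 2$ and

$$Y_i=b(X_i)+u_i,\qquad u_i=\sqrt\rho\,\varepsilon_0+\sqrt{1-\rho}\,\varepsilon_i,\qquad 0<\rho<1. \tag{1}$$

The $X_i$ are *i.i.d.* real variables with density $f$. The variables $\varepsilon_0,\dots,\varepsilon_n$ are *i.i.d.*, independent of the design, with mean 0 and variance 1. The aim is to estimate $b$.

The integrated risk of a least-squares estimator on a space $S_m$ is usually studied by comparing an empirical norm with its theoretical version, uniformly over $S_m$ (see *e.g.* Baraud (2002)). For independent errors, the Gram matrix is a sum of independent nonnegative matrices, and Cohen *et al.* (2013) derive the comparison from the matrix Chernoff inequality. In model (1), Comte and Genon-Catalot (2025) weight the contrast by the inverse covariance matrix of the errors, and the Gram matrix is no longer such a sum. The comparison of norms is their Theorem 1, and the resulting risk bound is their Theorem 2.

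Their proof centers each $t(X_i)$ at its expectation, which breaks the empirical norm into four terms. The stability condition is transferred to an auxiliary covariance matrix. One term is controlled by the inequality of Tropp (2012). Another is a degenerate U-statistic, bounded entry by entry through the four-parameter inequality of Houdré and Reynaud-Bouret (2003). Two more lemmas put the pieces back together. The only other proof we know is that of Comte and Neubert (2026, Lemmas 3 and 4), who allow repeated measurements. It keeps the same decomposition and takes the U-statistic inequality from Giné and Nickl (2016).

Here we do not center. The whole Gram matrix is then a U-statistic with a bounded *nonnegative* kernel, and the mean of this kernel is exactly the matrix in the stability condition. Such a matrix is an average of sums of independent nonnegative matrices, so Chernoff's argument applies as it does for independent errors. No degenerate U-statistic, cross term or auxiliary matrix appears, and no concentration inequality has to be quoted.

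The tools are classical. Averaging over permutations is due to Hoeffding (1963, Section 5), and the recursion on the trace of the exponential to Ahlswede and Winter (2002). Minsker and Wei (2020) combine Hoeffding's averaging with matrix concentration, and apply it to covariance estimation through pairwise differences. Our contribution is to see that this method handles the common noise norm in one piece.

Section 2 sets the notation and Section 3 states the results. Section 4 gives two extensions. In Section 5 we compare our statements with the original ones, and show that two points in the latter have to be corrected. Section 6 concludes. Proofs are in Section 7, and a trace inequality is proved in Section 8. The complete proof of the main theorem consists of Sections 7.1, 7.2 and 8.

## 2. The contrast and the estimator

For a function $t$, write $t(\mathbf X)=(t(X_1),\dots,t(X_n))^\top$ and $\bar t=n^{-1}\sum_{i=1}^n t(X_i)$. For symmetric matrices, $\lambda_{\max}$ is the largest eigenvalue, and $B\preceq C$ means that $C-B$ is nonnegative definite. We set $\|B^{-1}\|_{\rm op}=+\infty$ if $B$ is singular.

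### 2.1. The two norms

The vector $\mathbf u=(u_1,\dots,u_n)^\top$ has covariance $R=(1-\rho)\mathrm{Id}_n+\rho\mathbf 1\mathbf 1^\top$, and

$$R^{-1}=\frac1{1-\rho}\Big(\mathrm{Id}_n-\frac wn\mathbf 1\mathbf 1^\top\Big),\qquad w=\frac{n\rho}{1-\rho+n\rho}\in(0,1). \tag{2}$$

The empirical scalar product is

$$\langle g,t\rangle_{n,R}=\frac1n\,g(\mathbf X)^\top R^{-1}t(\mathbf X)=\frac{\overline{gt}-w\,\bar g\,\bar t}{1-\rho}. \tag{3}$$

It defines $\|t\|_{n,R}$, and the theoretical norm is given by $\|t\|_R^2=\mathbb E\|t\|_{n,R}^2$. Since $0\le w\le1$,

$$\overline{(t-\bar t\,)^2}\ \le\ (1-\rho)\|t\|_{n,R}^2\ \le\ \overline{t^2}. \tag{4}$$

### 2.2. The trimmed estimator

Let $A\subset\mathbb R$ and $b_A=b\mathbf 1_A$. Let $\varphi_1,\dots,\varphi_m$ be orthonormal in $\mathbb L^2(A,dx)$ and vanish outside $A$, and suppose that $\sum_{j=1}^m\varphi_j^2\le L(m)<\infty$. Their span is $S_m$. Set

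$$\widehat\Psi_m^{(R)}=\big(\langle\varphi_j,\varphi_k\rangle_{n,R}\big)_{1\le j,k\le m},\qquad \Psi_m^{(R)}=\mathbb E\widehat\Psi_m^{(R)},\qquad K_m=\frac{L(m)\|(\Psi_m^{(R)})^{-1}\|_{\rm op}}{1-\rho}.$$

For $t=\sum_ja_j\varphi_j$, the Cauchy–Schwarz inequality gives $\|t\|_\infty^2\le L(m)\sum_ja_j^2$. Hence, when the relevant matrix is invertible,

$$\|t\|_\infty^2\le(1-\rho)K_m\|t\|_R^2,\qquad \|t\|_\infty^2\le L(m)\|(\widehat\Psi_m^{(R)})^{-1}\|_{\rm op}\|t\|_{n,R}^2. \tag{5}$$

The stability condition of Comte and Genon-Catalot (2025) is

$$L(m)\big(\|(\Psi_m^{(R)})^{-1}\|_{\rm op}\vee1\big)\le c^\star\frac n{\log n}. \tag{6}$$

Their estimator $\widehat b_m$ minimizes $(\mathbf Y-t(\mathbf X))^\top R^{-1}(\mathbf Y-t(\mathbf X))$ over $t\in S_m$, where $\mathbf Y=(Y_1,\dots,Y_n)^\top$. Its trimmed version is

$$\widetilde b_m=\widehat b_m\mathbf 1_{\Lambda_m},\qquad \Lambda_m=\Big\{L(m)\big(\|(\widehat\Psi_m^{(R)})^{-1}\|_{\rm op}\vee1\big)\le4c^\star\frac n{\log n}\Big\}.$$

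## 3. Equivalence of norms and risk bound

### 3.1. The empirical norm as an average over pairs

The following identity replaces the four-term decomposition.

**Proposition 1.** *For $x,y\in\mathbb R$, define the quadratic form*

$$q_{x,y}(t)=\frac1{1-\rho}\Big[(1-w)\,t(x)^2+w\,\frac{n-1}{2n}\,\big(t(x)-t(y)\big)^2\Big].$$

*Then*

$$\|t\|_{n,R}^2=\frac1{n(n-1)}\sum_{i\ne k}q_{X_i,X_k}(t),\qquad 0\le q_{x,y}(t)\le\frac{2(n-1)}n\,\frac{\|t\|_\infty^2}{1-\rho}.$$

### 3.2. Main results

Let

$$\Omega_m=\Big\{\forall t\in S_m,\quad \tfrac14\|t\|_R^2\le\|t\|_{n,R}^2\le\tfrac74\|t\|_R^2\Big\}.$$

**Theorem 1.** *If $\Psi_m^{(R)}$ is invertible, then*

$$\mathbb P(\Omega_m^c)\le2m\exp\Big(-\frac n{18K_m}\Big). \tag{7}$$

*In particular, if $p>0$ and (6) holds with*

$$0<c^\star\le\frac{1-\rho}{18(p+1)}, \tag{8}$$

*then $\mathbb P(\Omega_m^c)\le2n^{-p}$.*

Let $\mu$ and $\sigma^2$ be the conditional mean and variance of $b(X_1)$ given $X_1\notin A$. Both are set to 0 if $\mathbb P(X_1\notin A)=0$.

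**Theorem 2.** *Assume that $\beta:=(\mathbb Eb^4(X_1))^{1/2}/(1-\rho)$ is finite, and that (6) and (8) hold with $p\ge4$. Then*

$$\mathbb E\|\widetilde b_m-b\|_R^2\le5\inf_{t\in S_m}\|t-b\|_R^2+\frac{4m}n+\frac{5(\beta+1)}n, \tag{9}$$

$$\mathbb E\|\widetilde b_m-b_A\|_R^2\le9\inf_{t\in S_m}\|t-b_A\|_R^2+\frac{4m}n+\frac{5(\beta+1)}n+\frac8{1-\rho}\Big(\frac{\sigma^2}n+\mu^2\,\mathbb P(X_1\notin A)\Big). \tag{10}$$

## 4. Unknown $\rho$ and repeated measurements

When $\rho$ is unknown, Comte and Genon-Catalot (2025) use $S^{-1}=(1+\frac1n)\mathrm{Id}_n-\frac1n\mathbf 1\mathbf 1^\top$ in place of $R^{-1}$, in the norms and in the estimator. The next result corresponds to their Theorem 3.

**Corollary 1.** *Theorems 1 and 2 hold with $S$ in place of $R$, provided that $1-\rho$ is replaced by $n/(n+1)$ in $K_m$, $\beta$, (8) and (10), and that $4m/n$ is replaced by $8m/n$.*

Comte and Neubert (2026) observe $J$ independent copies of the sample and average the $J$ squared empirical norms. The theoretical norm does not change.

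**Corollary 2.** *For this averaged norm, $\mathbb P(\Omega_m^c)\le2m\exp(-nJ/(18K_m))$.*

Thus $K_m$ may be of order $nJ/\log(nJ)$, whereas their stability condition allows order $n\sqrt J$ up to logarithms. No relation between $J$ and $n$ is needed.

## 5. Comparison with the original statements

We refer to the version of Comte and Genon-Catalot (2025) dated May 6, 2025. Their theorems assume $\|\varphi_j\|_\infty\le\theta$, $m\le c^\dagger n/\log n$, and $n\ge n_0$ with $n_0$ depending on $\rho$ and $\int f^2$. Their risk bound also assumes $p\ge6$ and $\mathbb E\varepsilon_1^4<\infty$. We need none of these conditions. The leading constant of their risk bound is 18, and the remainder in their proof depends, like ours, on $\mathbb Eb^4(X_1)$. Two points require attention.

**The constant $c^\star$.** The printed value is $\kappa_p/(4(1-\rho))$, where

$$\kappa_p=\frac{3\log(3/2)-1}{8(p+1)}\wedge\frac1{16\,\mathbf c_1},\qquad \mathbf c_1=48\times62.3\,(\theta^2\vee1)(c^\dagger\vee1)(p+2)^2.$$

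We have reversed the sign of the first numerator, since otherwise $c^\star$ is negative. As $(p+2)^2\ge4(p+1)$, we have $\kappa_p\le1/(190000(p+1))$. So the printed value satisfies (8) for all $\rho\le0.995$.

However, the factor $1-\rho$ belongs in the numerator. In the proof of their Proposition 3, the interval $[2/(3\alpha_n),2/\alpha_n]$ should read $[2\alpha_n/3,2\alpha_n]$, where $\alpha_n\le1/(1-\rho)$ is the diagonal entry of $R^{-1}$. Their argument then gives $c^\star=(1-\rho)\kappa_p/2$, which satisfies (8) for *every* $\rho\in(0,1)$. The corresponding constant in Comte and Neubert (2026, Proposition 2) is also proportional to $1-\rho$.

**The target $b_A$.** Their Theorem 2 is stated for $b_A$, while its proof is written for $b$. Inequality (9) is the bound for $b$. Inequality (10) gives the bound for $b_A$ whenever $\mu=0$, in particular if $A=\mathbb R$ or $b=b_A$.

Neither correction can be avoided by a different proof.

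**Proposition 2.** *There are a bounded density $f$ and continuous orthonormal functions $(\varphi_j)_{j\geq1}$, with $L(m)=1$, such that the following hold for every $\rho\in(0,1)$.*

*(a) Let $A=\mathbb R$ and $c^\star\ge16(1-\rho)$. Some sequence $m=O(\log n)$ satisfies (6) for large $n$, and yet $\liminf\sqrt n\,\mathbb P(\Omega_m^c)\ge1$. Moreover, $\liminf\sqrt n\,\mathbb E\|\widetilde b_m-b\|_R^2>0$ for some $b\in S_2$ with $\mathbb Eb(X_1)=0$.*

*(b) Let $A=[2,4]$, $m=1$, and let $c^\star$ satisfy (8) with $p\geq4$. Then (6) holds for large $n$. For some bounded $b$ with $\mathbb Eb(X_1)=0$, we have $\inf_{t\in S_1}\|t-b_A\|_R=0$ and yet $\liminf\mathbb E\|\widetilde b_1-b_A\|_R^2>0$.*

By (a), the printed constant makes both theorems false when $\rho$ is close enough to 1, and (8) has the right dependence on $\rho$. By (b), the term in $\mu^2$ cannot be dropped from (10).

## 6. Concluding remarks

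The difficulty in the earlier proofs comes from centering at $\mathbb Et(X_1)$. This turns a nonnegative quadratic form into a sum with signed terms, which must be bounded separately and then absorbed. Using the differences $t(X_i)-t(X_k)$ preserves positivity, and costs only a numerical factor in the exponent. The proof of Theorem 1 uses neither the density nor the fact that the design is real-valued, so it applies to *i.i.d.* designs in any measurable space.

## 7. Proofs

### 7.1. Proof of Proposition 1

By (3),

$$(1-\rho)\|t\|_{n,R}^2=(1-w)\,\overline{t^2}+w\big(\overline{t^2}-\bar t^{\,2}\big)=\frac{1-w}n\sum_it(X_i)^2+\frac w{2n^2}\sum_{i\ne k}\big(t(X_i)-t(X_k)\big)^2,$$

which is the identity. The upper bound follows from $(t(x)-t(y))^2\le4\|t\|_\infty^2$ and $1\le2(n-1)/n$. □

### 7.2. Proof of Theorem 1

Take a basis of $S_m$ that is orthonormal for $\|\cdot\|_R$. Let $G$ and $H(x,y)$ be the symmetric matrices of $\|\cdot\|_{n,R}^2$ and $q_{x,y}$ in this basis. Then $\Omega_m$ is the event that the spectrum of $G$ lies in $[1/4,7/4]$. Put $N=\lfloor n/2\rfloor$ and $\ell=n/(4K_m)$. Proposition 1, (5) and $n-1\le2N$ give

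$$G=\frac1{n(n-1)}\sum_{i\ne k}H(X_i,X_k),\qquad \mathbb EH(X_1,X_2)=\mathbb EG=\mathrm{Id}_m,\qquad 0\preceq H(x,y)\preceq\frac N\ell\,\mathrm{Id}_m.$$

**Step 1: disjoint pairs.** The matrices $W_k=(\ell/N)H(X_{2k-1},X_{2k})$, $1\le k\le N$, are independent, with $0\preceq W_k\preceq\mathrm{Id}_m$ and $\mathbb EW_k=(\ell/N)\mathrm{Id}_m$. Let $T_0=0$, $T_k=W_1+\dots+W_k$, and fix $s\in\mathbb R$. Lemma 1 of the Appendix, with $B=sT_{k-1}$ and $W=W_k$, and independence yield

$$\mathbb E\operatorname{Tr}e^{sT_k}\le\Big(1+\frac\ell N(e^s-1)\Big)\,\mathbb E\operatorname{Tr}e^{sT_{k-1}}.$$

Using $1+x\le e^x$ and iterating, we get $\mathbb E\operatorname{Tr}e^{sT_N}\le m\,e^{\ell(e^s-1)}$.

**Step 2: all pairs.** Compute $T_N$ for each of the $n!$ orderings of the sample. The resulting matrices all have the law of $T_N$, and their average is $\ell G$. The map $B\mapsto e^{\lambda_{\max}(B)}=\sup_{v^\top v=1}e^{v^\top Bv}$ is convex and at most $\operatorname{Tr}e^B$. Therefore

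$$\mathbb E\,e^{\ell\lambda_{\max}(sG)}\le\mathbb E\,e^{\lambda_{\max}(sT_N)}\le m\,e^{\ell(e^s-1)}.$$

**Step 3: Markov's inequality.** It follows that

$$\mathbb P\big(\lambda_{\max}(sG)\ge se^s\big)\le m\exp\big(-\ell\,(se^s-e^s+1)\big).$$

For $e^s=7/4$, this event says that $G$ has an eigenvalue at least $7/4$. For $e^s=1/4$, it says that $G$ has an eigenvalue at most $1/4$. The corresponding values of $se^s-e^s+1$ are $0.229\ldots$ and $0.403\ldots$, both larger than $2/9$. Adding the two probabilities proves (7).

Finally, (4) gives $m/\|(\Psi_m^{(R)})^{-1}\|_{\rm op}\le\operatorname{Tr}\Psi_m^{(R)}\le L(m)/(1-\rho)$, that is, $m\le K_m$. Under (6) and (8),

$$m\le K_m\le\frac n{18(p+1)\log n}\le \frac n2,$$

so the right-hand side of (7) is at most $2n^{-p}$. □

### 7.3. Proof of Theorem 2

The events $\Omega_m$ and $\Lambda_m$ depend only on $\mathbf X$. On $\Omega_m$ we have $\Psi_m^{(R)}\preceq4\widehat\Psi_m^{(R)}$, so (6) gives $\Omega_m\subset\Lambda_m$.

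On $\Lambda_m$, let $\Pi$ be the orthogonal projection onto $S_m$ for $\langle\cdot,\cdot\rangle_{n,R}$. The vector $R^{-1/2}\widehat b_m(\mathbf X)$ is the Euclidean projection of $R^{-1/2}\mathbf Y$ onto the $m$-dimensional space $\{R^{-1/2}t(\mathbf X):t\in S_m\}$. Given $\mathbf X$, the vector $R^{-1/2}\mathbf u$ is centered with identity covariance. Hence, on $\Lambda_m$ and for every $t\in S_m$,

$$\mathbb E\big[\|\widehat b_m-t\|_{n,R}^2\,\big|\,\mathbf X\big]=\|\Pi(b-t)\|_{n,R}^2+\frac mn\le\|b-t\|_{n,R}^2+\frac mn. \tag{11}$$

**Proof of (9).** Let $t$ be the projection of $b$ onto $S_m$ for $\|\cdot\|_R$. On $\Omega_m$, Pythagoras' theorem gives $\|\widetilde b_m-b\|_R^2\le\|t-b\|_R^2+4\|\widehat b_m-t\|_{n,R}^2$. By (11),

$$\mathbb E\big[\|\widetilde b_m-b\|_R^2\mathbf 1_{\Omega_m}\big]\le5\|t-b\|_R^2+\frac{4m}n.$$

On $\Lambda_m$, inequalities (4), (5) and (8) give

$$\|\widehat b_m\|_R^2\le\frac{\|\widehat b_m\|_\infty^2}{1-\rho}\le\frac{4c^\star n}{(1-\rho)\log n}\|\widehat b_m\|_{n,R}^2\le n\|\widehat b_m\|_{n,R}^2.$$

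Outside $\Lambda_m$, $\widetilde b_m=0$. Using (11) with $t=0$ and $m\le n$, we obtain in all cases

$$\mathbb E\big[\|\widetilde b_m-b\|_R^2\,\big|\,\mathbf X\big]\le2n\big(\|b\|_{n,R}^2+1\big)+2\|b\|_R^2.$$

By (4) and Jensen's inequality, $\mathbb E\|b\|_{n,R}^4\le\beta^2$ and $\|b\|_R^2\le\beta$. The Cauchy–Schwarz inequality and $\mathbb P(\Omega_m^c)\le2n^{-4}$ then yield

$$\mathbb E\big[\|\widetilde b_m-b\|_R^2\mathbf 1_{\Omega_m^c}\big]\le\big(2n(\beta+1)+2\beta\big)\frac{\sqrt2}{n^2}\le\frac{5(\beta+1)}n. \tag{12}$$

This proves (9).

**Proof of (10).** Since $\|b_A\|_R^2\le\beta$, the bound (12) also holds for $\widetilde b_m-b_A$. Now let $t$ be the projection of $b_A$ for $\|\cdot\|_R$, and put $r=b-b_A$. Inserting $\|\Pi(b-t)\|_{n,R}^2\le2\|b_A-t\|_{n,R}^2+2\|\Pi r\|_{n,R}^2$ in (11), we get as above

$$\mathbb E\big[\|\widetilde b_m-b_A\|_R^2\mathbf 1_{\Omega_m}\big]\le9\|t-b_A\|_R^2+\frac{4m}n+8\,\mathbb E\big[\|\Pi r\|_{n,R}^2\mathbf 1_{\Omega_m}\big].$$

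Let $\nu$ be the number of design points outside $A$. If $\nu=0$, then $\Pi r=0$. Every $g\in S_m$ vanishes outside $A$, so (3) and (4) give

$$(1-\rho)\,|\langle r,g\rangle_{n,R}|\le|\bar r\,\bar g|,\qquad (1-\rho)\|g\|_{n,R}^2\ge\frac\nu n\,\bar g^{\,2}.$$

For $\nu\ge1$, taking $g=\Pi r$ shows that $(1-\rho)\|\Pi r\|_{n,R}^2\le n\bar r^{\,2}/\nu$. Given the set $\{i:X_i\notin A\}$, the last quantity has expectation $(\sigma^2+\nu\mu^2)/n$. As $\mathbb E\nu=n\,\mathbb P(X_1\notin A)$, inequality (10) follows. □

### 7.4. Proofs of the corollaries

**Proof of Corollary 1.** The matrix $S^{-1}$ has the form (2), with both $1-\rho$ and $w$ replaced by $n/(n+1)$. Apart from the noise term in (11), the proofs above use only this form and $0\le w\le1$. The covariance of $S^{-1/2}\mathbf u$ has eigenvalues $(1-\rho)(1+1/n)$ and $\rho+(1-\rho)/n$, both at most 2. The noise term in (11) is therefore at most $2m/n$. This is still at most 1, so (12) is unchanged. □

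**Proof of Corollary 2.** In Section 7.2, form $N$ disjoint pairs in each of the $J$ samples. This gives $NJ$ independent matrices $W_k$. Averaging their sum over the $(n!)^J$ orderings within the samples gives $J\ell G$, where $G$ is now the matrix of the averaged norm. The three steps thus apply with $J\ell$ in the exponents. □

### 7.5. Proof of Proposition 2

Let $\varphi$ be the continuous trapezoidal function with support $[0,2]$ that equals 1 exactly on $I=[3/4,5/4]$. Then $\int\varphi^2=1$. Take

$$\varphi_j=\varphi(\cdot-2j)\quad(j\ge1),\qquad f=\sum_{j\ge0}2^{-j}\mathbf 1_{I+2j},$$

so that $\mathbb P(X_1\in I+2j)=2^{-j-1}$. Every $t=\sum_{j=1}^ma_j\varphi_j$ vanishes on $I$, which has probability $1/2$. By (4),

$$(1-\rho)\|t\|_R^2\ge\frac{n-1}{2n}\,\mathbb E\big(t(X_1)-t(X_2)\big)^2\ge\frac14\,\mathbb Et^2(X_1)\ge2^{-m-3}\sum_{j=1}^ma_j^2. \tag{13}$$

Thus $K_m\le2^{m+3}$.

(a) Choose $m$ with $n/\log n<2^m\le2n/\log n$. Then $K_m\le16n/\log n$, so (6) holds for large $n$. The probability that no design point falls in $I+2m$ is

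$$(1-2^{-m-1})^n\ge\Big(1-\frac{\log n}{2n}\Big)^n\sim n^{-1/2}.$$

On this event $\|\varphi_m\|_{n,R}=0$, so $\Omega_m$ fails and $\widetilde b_m=0$. The function $b=\varphi_1-2\varphi_2$ is centered, and (13) with $m=2$ bounds $\|b\|_R$ from below uniformly in $n$. Both claims follow.

(b) Condition (6) holds for large $n$ because $K_1\le16$. Take $b=\varphi_1-1/4$. It is centered, and $b_A=\frac34\varphi_1$ on the support of $f$. Since $\|\varphi_1-b\|_R^2=1/(16(1-\rho+n\rho))$ tends to 0, inequality (9) gives $\mathbb E\|\widetilde b_1-\varphi_1\|_R^2\to0$. But $\|\varphi_1-b_A\|_R^2=\|\varphi_1\|_R^2/16\ge2^{-8}$ by (13). □

## 8. Appendix: a trace inequality

**Lemma 1.** *Let $B$ and $W$ be real symmetric $m\times m$ matrices with $0\preceq W\preceq\mathrm{Id}_m$. For every $s\in\mathbb R$,*

$$\operatorname{Tr}e^{B+sW}\le\operatorname{Tr}e^B+(e^s-1)\operatorname{Tr}(We^B).$$

This is known: as in Ahlswede and Winter (2002), it follows at once from the Golden–Thompson inequality and $e^{sW}\preceq\mathrm{Id}_m+(e^s-1)W$. We give a direct proof for completeness. Its convexity step is the one behind the mean value trace inequality of Mackey *et al.* (2014).

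*Proof.* Put $C=B+sW$ and $h(s)=\operatorname{Tr}e^C$. Duhamel's formula $\frac d{ds}e^C=\int_0^1e^{vC}We^{(1-v)C}dv$ gives $h'(s)=\operatorname{Tr}(We^C)$. Work in an orthonormal eigenbasis of $C$, with eigenvalues $\lambda_j$. The same formula, convexity of the exponential and $W^2\preceq W$ give

$$h''(s)=\sum_{j,k}W_{jk}^2\int_0^1e^{v\lambda_j+(1-v)\lambda_k}dv\le\sum_{j,k}W_{jk}^2\,\frac{e^{\lambda_j}+e^{\lambda_k}}2=\operatorname{Tr}(W^2e^C)\le h'(s).$$

So $e^{-s}h'(s)$ is nonincreasing. Hence $h(s)-e^sh'(0)$ is nondecreasing for $s\le0$ and nonincreasing for $s\ge0$. It is therefore at most $h(0)-h'(0)$, which is the claim. □
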